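# ONE SUM OVER NODES: A SHORT PROOF OF THE DECISION HANKEL THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The decision Hankel theorem says that, in a finite POMDP, a basis of policy-tree values determines the value of every plan and every optimal action, and that no exact linear code is smaller. We prove its full six-part form from one elementary lemma: the value of a plan is a sum of fixed vectors, one for each node, weighted by the probability that the plan contains that node. The same sum gives operator closure, randomized and infinite plans, the truncation rate, and finite separating tests. What remains is a choice of basis. The argument also shows that a core of rank $d$ can be built from single-path trees of depth at most $d$, which is sharp.

## 1 INTRODUCTION

A robot knocks on a door. It enters if it hears a reply and waits if it hears nothing. As a vector indexed by the hidden state, the value of this plan is

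$$r_{\rm knock}+\gamma\,G_{\rm knock,reply}\,r_{\rm enter}+\gamma\,G_{\rm knock,silence}\,r_{\rm wait},$$

where $r_a$ is a reward vector and $G_{a,o}$ an action–observation matrix. Each node contributes one term, whatever the other branches contain. Deleting a leaf removes its term, tossing a coin at a node reweights terms, and acting forever makes the sum a series.

Anonymous (2027), cited below as DSR, arrange the values of all finite trees at all histories in a *decision Hankel matrix*. Their main theorem (Theorem 1, stated in full as Theorem 12) characterizes exact linear decision codes through this matrix. Its proof takes a value apart in three ways: by subtrees to get closure, by deterministic trees to handle randomization, and by time steps to get convergence. An approximation argument then leads from infinite plans back to finite tests.

We ask *whether one decomposition can do all of this*, and show that the decomposition by nodes does. Our contributions are:

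1. **A one-lemma proof.** We derive all six parts of DSR's Theorem 12, with the same hypotheses and constants, from the node expansion (Section 3).
2. **A sharp depth bound.** Single-path trees of depth at most $d$ contain a core (Section 4).
3. **The finite-capacity theorem.** DSR have a second, independent main theorem, their Theorem 52. Appendix A gives it a short proof as well.

## 2 RELATED WORK

**Sequence form.** Describing a strategy by weights on its sequences comes from game theory (Koller et al., 1994), and Aras et al. (2007) use it for finite-horizon decentralized POMDPs. Even-Dar et al. (2005) and Li et al. (2019) also expand policy values over action–observation words. Up to discounting, our node vectors are the reward "intent" outcome vectors of Baisero & Amato (2021). The expansion is thus a known idea. Our contribution is to reduce the decision Hankel theorem to it.

**Value-directed compression.** Tree value vectors go back to Smallwood & Sondik (1973). Poupart & Boutilier (2002) show, by induction on the horizon, that an invariant subspace containing the rewards preserves policy values. To reach DSR's theorem from there, one must still identify the smallest such subspace with the span of tree values, and then treat random trees, limits and finite witnesses. The node expansion handles these together.

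**Hankel rank.** The link between rank and minimal dimension is due to Carlyle & Paz (1971) and Fliess (1974). Using actual tests as coordinates is the idea behind predictive states (Littman et al., 2001). Section 4 uses the standard stabilizing-chain argument for weighted automata (see Kiefer, 2020). We assume no result from these works or from DSR.

## 3 THE DECISION HANKEL THEOREM

### 3.1 Setting

We use the setting of DSR's Assumptions 6–11. The states $\mathcal S$, observations $\mathcal O$ and trusted actions $\mathcal A\ne\varnothing$ are finite, and $0<\gamma<1$. Mean rewards satisfy $|r_a(s)|\le R_{\max}$, and $[G_{a,o}]_{s,s'}=\Pr(s',o\mid s,a)$. Each history $h$ in a covered set $\mathcal H$ has a posterior $b_h$.

**Trees.** A finite tree is either the terminal $\perp$ or a pair $\sigma=(a,(\sigma_o)_{o\in\mathcal O})$ of an action and finite subtrees. Let $\Sigma$ be the set of finite trees, and put

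$$\alpha_\perp=0,\qquad \alpha_\sigma=r_a+\gamma\sum_oG_{a,o}\alpha_{\sigma_o},\qquad \mathcal W=\operatorname{span}\{\alpha_\sigma:\sigma\in\Sigma\}.\tag{1}$$

**Definition 1 (Matrix, core and code).** Let $D(h,\sigma)=b_h^\top\alpha_\sigma$ on $\mathcal H\times\Sigma$, and let $d$ be the dimension of its column space. A *core* is a list of trees $\sigma_1,\dots,\sigma_d$ whose columns form a basis. Its *code* is $z(h)=(D(h,\sigma_i))_{i\le d}$. For $d=0$ both are empty.

**Plans.** A *plan* $\pi$ is a random tree, possibly infinite, drawn independently of the root history, the hidden state and the environment's noise. (DSR generate it from a random tape.) Choices at different nodes may be correlated. Let $\alpha_{\pi^{(L)}}(s)$ be its expected discounted reward over the first $L$ stages from state $s$. Let $\Pi(a)$ be the family of admissible plans that begin with $a$; we use only that it contains "always play $a$". Define

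$$V_\pi(h)=\lim_{L\to\infty}b_h^\top\alpha_{\pi^{(L)}},\qquad Q_a^\star(h)=\sup_{\pi\in\Pi(a)}V_\pi(h).$$

Write $V^\star(h)$ for $\max_aQ_a^\star(h)$ and $\mathcal A^\star(h)$ for the set of all maximizers.

**Population quantities.** A behavior policy chooses actions from the observed history. Let $m_a(h)$ and $p_a(o\mid h)$ be the conditional mean reward and observation law, in the versions consistent with the POMDP. Coverage requires $hao\in\mathcal H$ whenever $h\in\mathcal H$ and $p_a(o\mid h)>0$. Set

$$J_\perp=0,\qquad J_\sigma(h)=m_a(h)+\gamma\sum_{o:\,p_a(o\mid h)>0}p_a(o\mid h)\,J_{\sigma_o}(hao).\tag{2}$$

### 3.2 Main theorem

**Theorem 1 (DSR, Theorems 1 and 12).** *In this setting the following hold.*

(i) ***Semantics and closure.*** *$J_\sigma(h)=D(h,\sigma)$. For each $\pi$ and $L$ there is a finitely supported probability $w$ on $\Sigma$, independent of history and state, with $\alpha_{\pi^{(L)}}=\sum_\sigma w(\sigma)\alpha_\sigma$ and hence $b_h^\top\alpha_{\pi^{(L)}}=\sum_\sigma w(\sigma)D(h,\sigma)$. The space $\mathcal W$ contains every $r_a$ and is preserved by every $G_{a,o}$, hence by their products.*

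(ii) ***Rank and core.*** *$d\le\dim\mathcal W\le|\mathcal S|$, and a core exists. For any core, each finite tree has a vector $c_\sigma$ with $D(h,\sigma)=\langle z(h),c_\sigma\rangle$ on $\mathcal H$.*

(iii) ***Infinite plans.*** *The vectors $\alpha_{\pi^{(L)}}$ converge to some $\alpha_\pi\in\mathcal W$. There is a vector $c_\pi$ such that, for all $h$ and all $L\ge0$,*

$$V_\pi(h)=b_h^\top\alpha_\pi=\langle z(h),c_\pi\rangle,\qquad |V_\pi(h)-b_h^\top\alpha_{\pi^{(L)}}|\le\frac{R_{\max}\gamma^L}{1-\gamma}.$$

*If $\pi$ stops within $L$ stages, then $\alpha_\pi=\alpha_{\pi^{(L)}}$.*

(iv) ***Planning.*** *The functions $q_a(\zeta)=\sup_{\pi\in\Pi(a)}\langle\zeta,c_\pi\rangle$ are finite on $z(\mathcal H)$, and*

$$Q_a^\star(h)=q_a(z(h)),\qquad V^\star(h)=\max_aq_a(z(h)),\qquad\mathcal A^\star(h)=\arg\max_aq_a(z(h)).$$

*The value of a selection rule $h\mapsto\pi_h$ has a single linear decoder $c$ exactly when $\langle z(h),c-c_{\pi_h}\rangle=0$ for all $h$.*

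(v) ***Minimality.*** *Suppose every column of $D$ is a linear function of $\phi:\mathcal H\to\mathbb R^m$. Then $z=B\phi$ for some matrix $B$, and $d\le\dim\operatorname{span}\{\phi_1,\dots,\phi_m\}\le m$. The code $z$ attains $m=d$. In particular, $d=|\mathcal S|$ forces $m\ge|\mathcal S|$.*

(vi) ***Quotient, cues and information.***

- *Two histories have equal codes exactly when their rows of $D$ are equal. This is the coarsest partition on whose cells all columns are constant.*
- *If $V_\pi(h)\ne V_\pi(h')$, some finite tree $\sigma$ has $D(h,\sigma)\ne D(h',\sigma)$, so $z(h)\ne z(h')$. If $\pi\in\Pi(a)$, this tree can be taken with root $a$.*
- *If $\mathcal A^\star(h)\ne\mathcal A^\star(h')$, then $z(h)\ne z(h')$.*
- *Condition any law of the process on the event $\{H_t\in\mathcal H\}$, assumed to have positive probability. If a future variable $U$ with values in a standard Borel space has no $\sigma(H_t)$-measurable version, then no Borel $\rho$ gives $U=\rho(z(H_t))$ almost surely.*

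The proof attaches a vector $v_u$ to each possible node $u$. Every value is a weighted sum of these vectors, and each $v_u$ is a difference of two tree values. Questions about trees and plans can therefore be settled one node at a time.

### 3.3 The node expansion

A *node* of depth $|u|=k\ge1$ is a word $u=a_1o_1\cdots a_{k-1}o_{k-1}a_k$. Its vector is

$$v_u=\gamma^{k-1}G_{a_1,o_1}\cdots G_{a_{k-1},o_{k-1}}r_{a_k},\qquad\text{so that}\qquad v_a=r_a,\quad v_{aou}=\gamma G_{a,o}v_u.\tag{3}$$

We identify a tree with its set of nodes. Thus $\perp$ is empty, and $(a,(\sigma_o)_o)$ consists of $a$ and the words $aou$ with $u\in\sigma_o$. The *path* $[u]$ consists of $u$ and its ancestors. It is the tree that plays the actions of $u$ while the observations match, and otherwise stops.

**Lemma 2 (Node expansion).** *Every finite tree satisfies $\alpha_\sigma=\sum_{u\in\sigma}v_u$. For a plan $\pi$, put $y_k=\sum_{|u|=k}\Pr(u\in\pi)\,v_u$. Then*

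$$\alpha_{\pi^{(L)}}=\sum_{k=1}^Ly_k,\qquad\|y_k\|_\infty\le R_{\max}\gamma^{k-1}.\tag{4}$$

*Proof.* By (3), the sum $\sum_{u\in\sigma}v_u$ obeys the recursion (1). This proves the first claim.

Now run $\pi$ from state $s$. Its $k$-th stage is played at $u=a_1o_1\cdots a_k$ exactly when $u\in\pi$ and the first $k-1$ observations are $o_1,\dots,o_{k-1}$. The tree is independent of the environment, so the Markov property gives

$$\Pr(\text{stage }k\text{ is played at }u\text{ in state }s')=\Pr(u\in\pi)\,[G_{a_1,o_1}\cdots G_{a_{k-1},o_{k-1}}]_{s,s'}.$$

On this event the stage has mean discounted reward $\gamma^{k-1}r_{a_k}(s')$. For fixed $k$ these events are disjoint, and outside them the plan has stopped. Hence the expected discounted reward of stage $k$ equals $y_k(s)$, and its absolute value is at most $R_{\max}\gamma^{k-1}$. □

### 3.4 Proof of the main theorem

Removing the leaf of a path leaves a shorter path or $\perp$. Lemma 2 therefore gives

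$$v_u=\alpha_{[u]}-\alpha_{[u]\setminus\{u\}},\qquad\text{and so}\qquad\mathcal W=\operatorname{span}\{v_u\}.\tag{5}$$

**(i)** Closure follows from (3) and (5), since $r_a=v_a$ and $G_{a,o}v_u=\gamma^{-1}v_{aou}$.

Let $w$ be the law of $\pi$ cut at depth $L$; there are finitely many such trees. For $|u|\le L$ we have $\Pr(u\in\pi)=\sum_{\sigma\ni u}w(\sigma)$. Substituting this in (4) gives the mixture.

Conditioning on the hidden state and applying Bayes' rule gives

$$m_a(h)=b_h^\top r_a,\qquad p_a(o\mid h)\,b_{hao}^\top=b_h^\top G_{a,o}.\tag{6}$$

When $p_a(o\mid h)=0$, the second identity holds with its left side read as zero, because its right side is a nonnegative row with sum $p_a(o\mid h)$. Multiplying (1) by $b_h^\top$ now shows that $D$ obeys the recursion (2) that defines $J$.

**(ii)** The column space of $D$ is the image of $\mathcal W\subseteq\mathbb R^{\mathcal S}$ under the linear map $\alpha\mapsto(b_h^\top\alpha)_h$. This gives the dimension bounds. The columns span that space, so $d$ of them form a basis. Taking coordinates in any such basis, every $\alpha\in\mathcal W$ has a vector $c(\alpha)$ with

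$$b_h^\top\alpha=\langle z(h),c(\alpha)\rangle\qquad(h\in\mathcal H).\tag{7}$$

Take $c_\sigma=c(\alpha_\sigma)$.

**(iii)** By (4) and (5), the series

$$\alpha_\pi=\sum_{k\ge1}y_k=\sum_{k\ge1}\sum_{|u|=k}\Pr(u\in\pi)\,v_u\tag{8}$$

converges in the finite-dimensional space $\mathcal W$. Its tail after $k=L$ has sup norm at most $R_{\max}\gamma^L/(1-\gamma)$, and is zero if $\pi$ has stopped. Pair with the probability vector $b_h$ and take $c_\pi=c(\alpha_\pi)$.

**(iv)** By (iii) with $L=0$, we have $|V_\pi|\le R_{\max}/(1-\gamma)$. Take the supremum of $V_\pi(h)=\langle z(h),c_\pi\rangle$ over the nonempty family $\Pi(a)$, then the maximum and the maximizers over $a$. The same identity with $\pi=\pi_h$ gives the claim on selection rules.

**(v)** The coordinates of $z$ are $d$ linearly independent columns of $D$. By hypothesis each is a linear combination of $\phi_1,\dots,\phi_m$. This gives both $B$ and the inequalities, and (ii) gives attainment.

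**(vi)** The code is part of the row, and it determines the row by (ii). All columns are constant on a set of histories exactly when those histories share a row. This proves the first item.

For the second, let $\Delta=b_h-b_{h'}$ and suppose $\Delta^\top\alpha_\pi\ne0$. By (8), some node $u$ has $\Pr(u\in\pi)>0$ and $\Delta^\top v_u\ne0$. Choose a shortest one. Its ancestors also have positive probability, so their vectors are orthogonal to $\Delta$. Thus

$$D(h,[u])-D(h',[u])=\Delta^\top v_u\ne0.$$

If $\pi$ begins with $a$, so does $u$.

The third item follows from (iv). For the fourth, $z(H_t)$ is a linear function of the posterior $b_{H_t}$, so $\rho(z(H_t))$ would be a $\sigma(H_t)$-measurable version of $U$. □

## 4 THE EXPANSION AT WORK

### 4.1 What it replaces

Table 1 lists the steps where the two proofs differ. The Bayes computation, the choice of basis and its formal consequences are routine, and we argue them as DSR do.

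**Table 1:** Steps of the original proof and their replacements.

| Goal | DSR | Here |
|---|---|---|
| Closure | Graft a subtree, subtract, extend to the span (17–20) | Delete a leaf; closure is then the definition (3) |
| $\alpha_\pi$ exists and lies in $\mathcal W$ | A tree mixture for membership, and a separate coupling of truncations for convergence (16, 25–27) | One series (8), whose terms are both in $\mathcal W$ and geometrically small |
| Finite witness | Choose a horizon from the value gap, bound two tails, extract a tree from the mixture (41) | Take a shortest separating node |

In our proof, closure and the mixture formula are conclusions only, and no later step uses them.

### 4.2 Short paths suffice

Proposition 3 of DSR finds a core among all trees of depth at most $\dim\mathcal W$. Nodes give a better bound.

**Proposition 3 (Path cores).** *Some core consists of paths of depth at most $d$. For every $d\ge1$ this depth is sharp, and $\dim\mathcal W$ can be arbitrarily larger.*

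*Proof.* Put $f_u(h)=b_h^\top v_u$ and $F_L=\operatorname{span}\{f_u:|u|\le L\}$. By Lemma 2 and (5), $F_L$ is the span of the columns of paths of depth at most $L$, and $\bigcup_LF_L$ is the column space.

Define $(T_{a,o}f)(h)=\gamma p_a(o\mid h)f(hao)$, read as zero when $p_a(o\mid h)=0$. By (6), $f_{aou}=T_{a,o}f_u$, so

$$F_{L+1}=F_1+\sum_{a,o}T_{a,o}F_L.$$

The increasing chain $\{0\}=F_0\subseteq F_1\subseteq\cdots$ is therefore constant after its first repetition. Its dimension rises at each step until it reaches $d$, so $F_d$ is the whole column space.

For sharpness, take states $0,\dots,n$, one action, one observation, the transition $s\mapsto\max(s-1,0)$, and reward $\mathbf 1\{s=1\}$. Start at a known state $j$ with $1\le j\le n$, so the beliefs are the unit vectors $e_j,\dots,e_0$. The node of depth $k$ has vector $\gamma^{k-1}e_k$ for $k\le n$, and zero beyond. Hence $\dim\mathcal W=n$ and $d=j$, while trees of depth at most $L$ give rank $\min(L,j)$. □

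## 5 CONCLUSION

The value of a policy tree is additive over its nodes. Once this is recorded, finite, randomized and infinite plans differ only in the coefficients of one sum, and the decision Hankel theorem follows by linear algebra.

## AI USE STATEMENT

An AI system wrote this paper, including its proofs. The proofs have not been machine-checked.

## A THE FINITE-CAPACITY THEOREM

This appendix proves DSR's Theorem 52, which contains their Theorems 4 and 5. It is independent of Section 3. The concentration step is the same as theirs. One telescoping sum replaces their finite-horizon approximations, and one comparison of null sets gives both directions of the rate formula. The telescope is the usual performance-difference argument (Kakade & Langford, 2002). A related link between zero regret and set cover appears in Li & Shen (2026).

### A.1 Setting

Finitely many tasks $\tau\in\mathcal T$ share a finite controlled system. Rewards lie in $[0,R_{\max}]$, $0\le\gamma<1$, and $B=R_{\max}/(1-\gamma)$. Task $\tau$ has optimal action values $Q_\tau^\star\in[0,B]$ on reachable histories, and a scoring law $\mu_\tau$ carried by a set $\mathcal H_\tau$ of such histories. The scalars $V_\tau^\star$ and $V_\tau^\pi$ are values from the initial law, and $d_\tau^\pi=(1-\gamma)\sum_t\gamma^t\Pr_\tau^\pi(H_t\in\cdot)$.

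Fix a finite nonempty class $\Phi$ of encoders. Each $\phi$ has at most $M$ codes, rate $R(\phi)=\log|\operatorname{range}\phi|$, and a nonempty class $\mathcal G_\phi$ of heads from codes to actions. Put

$$\ell_{\tau,\phi,g}(h)=\max_aQ_\tau^\star(h,a)-Q_\tau^\star(h,g(\phi(h))),\qquad L_\tau(\phi,g)=\mathbb E_{\mu_\tau}\ell_{\tau,\phi,g},$$

and let $\mathcal D_\tau(\phi)=\min_gL_\tau(\phi,g)$ and $\mathcal D=\max_\tau\mathcal D_\tau$.

**Sampling.** Each task has $n_\tau\ge1$ i.i.d. histories from $\mu_\tau$. They are independent of estimates $\widehat Q_\tau$, which we hold fixed and which are within $\eta_\tau$ of $Q^\star_\tau$ on $\mathcal H_\tau\times\mathcal A$. Hats denote quantities computed from these. For $\lambda>0$, let $\widehat\phi$ minimize $R+\lambda\widehat{\mathcal D}$, let $\widehat g_\tau$ minimize $\widehat L_\tau(\widehat\phi,\cdot)$, and let $\widehat\pi_\tau=\widehat g_\tau\circ\widehat\phi$. For $\delta\in(0,1)$, set

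$$N=|\mathcal T|\sum_\phi|\mathcal G_\phi|\le|\mathcal T||\Phi||\mathcal A|^M,\qquad\epsilon_\tau=B\sqrt{\frac{\log(2N/\delta)}{2n_\tau}},\qquad e_\tau=\epsilon_\tau+2\eta_\tau.$$

**Factorization.** Histories are measurably identified with pairs $(x,n)$ of a core and a nuisance. In each task, the laws of the reward and of the next core given $(h,a)$ depend only on $(x,a)$. On reachable cores, let $(\mathcal B_\tau q)(x,a)=\mathbb E_\tau[R_t+\gamma\max_{a'}q(X_{t+1},a')\mid x,a]$.

Let $\bar\mu=\sum_\tau w_\tau\mu_\tau$ be a mixture with positive weights. Let $\rho_\tau=d\mu_{\tau,X}/d\bar\mu_X$ be the density of the core marginal, and call $\tau$ *active* at $x$ if $\rho_\tau(x)>0$. Given $x$, the nuisance has law $\nu_{\tau,x}$ under $\mu_\tau$ and law $\bar\nu_x=\sum_\tau w_\tau\rho_\tau(x)\nu_{\tau,x}$ under $\bar\mu$.

A profile $u\in\mathcal A^{\mathcal T}$ is *legal* at $x$ if $u_\tau$ maximizes $q_\tau^\star(x,\cdot)$ for each active $\tau$, with $q^\star_\tau$ as in part (ii) below. A *cover* is a set of profiles containing a legal one for $\bar\mu_X$-almost every $x$. Let $m$ be the least size of a cover.

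**Support.** For almost every $x$, the laws $\nu_{\tau,x}$ of the active tasks have the same null sets.

**Capacity.** Some $\phi_{\rm dec}\in\Phi$ depends only on $x$, has $m$ codes indexing a minimum cover, and almost everywhere selects a legal profile. Its head class contains the maps that read off each task's coordinate.

### A.2 Main theorem

**Theorem 4 (DSR, Theorem 52).**

(i) *Under Sampling, with probability at least $1-\delta$, we have $|\widehat L_\tau-L_\tau|\le e_\tau$ for all $(\tau,\phi,g)$, and*

$$(R+\lambda\mathcal D)(\widehat\phi)\le\min_\Phi(R+\lambda\mathcal D)+2\lambda\max_\tau e_\tau,\qquad L_\tau(\widehat\phi,\widehat g_\tau)\le\mathcal D_\tau(\widehat\phi)+2e_\tau.$$

*If $d_\tau^{g\circ\phi}\le C_\tau\mu_\tau$ for all candidates $(\phi,g)$, then on the same event*

$$V_\tau^\star-V_\tau^{\widehat\pi_\tau}=\frac{\mathbb E_{d_\tau^{\widehat\pi_\tau}}\ell_{\tau,\widehat\phi,\widehat g_\tau}}{1-\gamma}\le\frac{C_\tau L_\tau(\widehat\phi,\widehat g_\tau)}{1-\gamma}\le\frac{C_\tau(\mathcal D_\tau(\widehat\phi)+2e_\tau)}{1-\gamma}.$$

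(ii) *Under Factorization, $\mathcal B_\tau$ has a unique bounded measurable fixed point $q_\tau^\star$. It is the uniform limit of $\mathcal B_\tau^k0$, and $Q_\tau^\star(h,a)=q_\tau^\star(x(h),a)$ at every reachable history.*

(iii) *Under Factorization, Support and Capacity, the least rate subject to $\mathcal D(\phi)=0$ is $\log m$, attained by $\phi_{\rm dec}$. If $\mathcal D(\phi)=0$, choose zero-loss heads $g_\tau$ and put $u^j=(g_\tau(j))_\tau$ for each code $j$. For almost every $x$, every code of positive $\bar\nu_x$-mass has $u^j$ legal at $x$. The profiles of the codes of positive $\bar\mu$-mass form a cover, so there are at least $m$ such profiles and at least as many such codes.*

### A.3 Proof details

**Lemma 5 (Telescope).** *For each task, $Q^\star$ is the only bounded measurable solution on reachable histories of*

$$Q(h,a)=\mathbb E[R_t+\gamma\max_{a'}Q(H_{t+1},a')\mid h,a].\tag{9}$$

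*For $\pi=g\circ\phi$, we have $V^\star-V^\pi=(1-\gamma)^{-1}\mathbb E_{d^\pi}\ell_{\phi,g}$.*

*Proof.* The right side of (9) is a $\gamma$-contraction in sup norm, so Banach's fixed-point theorem gives a unique solution $Q$. Put $V=\max_aQ$ and $\Delta_t=V(H_t)-Q(H_t,A_t)\ge0$. Under any policy and from any start, (9) gives $\mathbb ER_t=\mathbb E[V(H_t)-\gamma V(H_{t+1})-\Delta_t]$. Summing,

$$\mathbb E\sum_{t\ge0}\gamma^tR_t=\mathbb EV(H_0)-\mathbb E\sum_{t\ge0}\gamma^t\Delta_t.\tag{10}$$

From $(H_0,A_0)=(h,a)$ the right side is at most $Q(h,a)$, with equality for the greedy continuation. So $Q=Q^\star$. From the initial law, the greedy policy likewise shows $V^\star=\mathbb EV(H_0)$, and (10) becomes the stated identity. □

*Proof of Theorem 4.* **(i)** Hoeffding's inequality (1963) says that the mean of $n$ i.i.d. variables in $[0,B]$ differs from its expectation by more than $\epsilon$ with probability at most $2e^{-2n\epsilon^2/B^2}$. By a union bound, all $N$ sample means of the true losses are within their $\epsilon_\tau$ of $L_\tau$ with probability at least $1-\delta$. If $B=0$ this holds surely. Replacing $Q^\star_\tau$ by $\widehat Q_\tau$ changes each loss by at most $2\eta_\tau$, which gives the uniform bound.

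If two functions on a finite set differ by at most $e$, so do their minima and their maxima, and a minimizer of one is $2e$-optimal for the other. Applying this over heads, tasks and encoders gives the next two inequalities. Lemma 5 and $\ell\ge0$ give the deployment chain.

**(ii)** Successors of reachable histories are reachable, so $\mathcal B_\tau$ is a $\gamma$-contraction on bounded measurable functions of a reachable core and an action. Banach's theorem gives $q_\tau^\star$ and the convergence. By Factorization, $q_\tau^\star(x(h),a)$ solves (9), so it equals $Q_\tau^\star$.

**(iii)** By Support, $\bar\nu_x$ and $\nu_{\tau,x}$ have the same null sets for almost every $x$ at which $\tau$ is active. Hence $\mu_\tau$ has the same null sets as the restriction of $\bar\mu$ to $\{\rho_\tau>0\}$. By (ii), $L_\tau(\phi,g_\tau)=0$ says that $g_\tau(\phi(x,n))$ maximizes $q_\tau^\star(x,\cdot)$ for $\mu_\tau$-almost every $(x,n)$. For any encoder and heads, it follows that

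$$L_\tau(\phi,g_\tau)=0\text{ for all }\tau\iff u^{\phi(x,n)}\text{ is legal at }x\text{ for }\bar\mu\text{-almost every }(x,n).$$

Read from right to left, this gives $\mathcal D(\phi_{\rm dec})=0$, at rate $\log m$.

Conversely, suppose the left side holds. Then, $\bar\mu$-almost surely, the code $\phi(x,n)$ has a legal profile and positive $\bar\mu$-mass. Condition on $x$. For almost every $x$, both properties hold for each code of positive $\bar\nu_x$-mass, and there is at least one such code. The codes of positive $\bar\mu$-mass therefore supply a cover, and $R(\phi)\ge\log m$. □
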